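# Sharp Lower Bounds for the Simulation and Estimation of Rare Events with Gaussian Moves

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $X$ be a standard Gaussian vector and $\Phi$ a score such that $\Phi(X)$ has a continuous distribution. Splitting methods explore the tail of $\Phi(X)$ with the moves $x\mapsto(x+\sigma W)/\sqrt{1+\sigma^2}$, where $W$ is standard Gaussian. We bound the performance of all algorithms built from these moves, for every score and dimension, allowing adaptive steps $\sigma$. After $n$ draws, the integrated hazard of the best score is stochastically smaller than a Gamma$(n)$ variable. This is the law produced by exact conditional sampling, and we construct scores that attain it in the limit. For steps $\sigma\ge\sigma_0$, we then find, up to universal constants, the least cost over all scores of reaching an event of small probability $p$. We do the same for estimating $p$ or its quantile, by algorithms that remain accurate under bounded reversible perturbations of the sampler. At relative precision $\varepsilon$ on the probability scale, this cost is of order $\varepsilon^{-2}\log^2(1/p)$ when $\sigma_0^2\log(1/p)$ is bounded. For fixed $\sigma_0>0$ it is $\varepsilon^{-2}p^{-\gamma+o(1)}$, with an explicit $\gamma>0$.

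**Keywords** Rare event · Multilevel splitting · Lower bound · Ornstein–Uhlenbeck semigroup · Maximal inequality

## 1 Introduction

An engineer who calibrates a watermark detector needs a threshold that unmarked content exceeds with a probability such as $10^{-12}$. Guyader, Hengartner and Matzner-Løber [10] solve this problem with a population of Gaussian vectors. The vector of lowest score is repeatedly replaced by a randomly perturbed copy of another one. The engineer is left to choose the size of the perturbations, their number, and the way they are used. We ask how much the best possible choices could gain.

Formally, let $\mu=\mathcal N(0,I_d)$, $X\sim\mu$ and $p=\mathbb P(\Phi(X)>q)$. The perturbation used in the experiments of [10] is the $\mu$-reversible kernel $K_\sigma$ that sends $x$ to

$$
\frac{x+\sigma W}{\sqrt{1+\sigma^2}},\qquad W\sim\mu. \tag{1}
$$

With an adaptive step $\sigma$, it is also a standard tool of subset simulation [1, 13].

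The analysis in [10] concerns an idealized algorithm, in which each new particle is drawn exactly from $\mu$ conditioned to exceed the current level. On the integrated hazard scale, the levels then form a Poisson process whose rate is the number $N$ of particles. A relative precision $\varepsilon$ costs of order $\varepsilon^{-2}\log^2(1/p)$ draws. For $N=1$, this is the pure adaptive search of global optimization [18].

Two suggestions accompany that analysis. The first is that the idealized algorithm indicates the best performance a practical one could reach. The second, called the "blessing of dimensionality", is that in high dimension $\sigma$ need not shrink as the event becomes rarer. Neither follows from the Poisson description, which does not involve the kernel.

The optimality results that we know are restricted to particular families of methods. Cérou et al. [7] and Bréhier, Lelièvre and Rousset [6] compare splitting schemes with one another. The closest result is that of Webber, Aristoff and Simpson [17], who find the least asymptotic variance of weighted ensemble methods driven by one geometrically ergodic kernel. Bandeira et al. [2] construct targets on which Metropolis chains with proposal (1) have very long hitting times. In optimization, there are lower bounds on the time needed to approach a point by isotropic mutations [11], or by using only comparisons [15]. We seek bounds that hold for each score, however favorable, and for algorithms that choose adaptively among infinitely many kernels.

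Our first result is that no such algorithm climbs faster, in the stochastic order, than the idealized algorithm with one particle. This holds even if the algorithm knows $\Phi$. The bound is exact: for suitable scores, a single tuned move per iteration reproduces the Poisson levels of [10] as closely as desired.

Our second result concerns steps $\sigma\ge\sigma_0$. Let $\Psi$ be the standard normal survival function and $z_p=\Psi^{-1}(p)$. Put

$$
\gamma=\frac{\sqrt{1+\sigma_0^2}-1}{\sqrt{1+\sigma_0^2}+1},\qquad
a=\Psi(\sqrt\gamma\,z_p),\qquad
\ell=\min\Big(\log\frac1p,\ \frac1\gamma\Big). \tag{2}
$$

For $p\le10^{-4}$, reaching the event takes at least of order $\ell/a$ draws. Estimating its probability takes at least of order $\ell^2/(a\varepsilon^2)$ draws, if the algorithm must tolerate a small reversible perturbation of the sampler. The linear score on $\mathbb R$ attains both orders. In particular, for such algorithms no tuning improves on $\log^2(1/p)$, and no dimension gives that order with a step independent of $p$.

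Section 2 states the lower bounds and Sect. 3 describes the constructions that attain them. Section 4 draws the consequences for efficiency, and Sect. 5 returns to watermarking. All proofs are in the Appendix.

## 2 Main Results

Throughout, $\Phi:\mathbb R^d\to\mathbb R$ is measurable and $S(y)=\mu(\Phi>y)$ is continuous. We write $\Lambda=-\log S$. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

### 2.1 Algorithms

We allow $\sigma=\infty$ in (1), which gives a fresh draw from $\mu$. An *algorithm* is any measurable procedure of the following form.

- Draw $X_1\sim\mu$.
- Given the past and any auxiliary randomness, either stop, or choose $i\le n$ and $\sigma\in(0,\infty]$ and draw $X_{n+1}\sim K_\sigma(X_i,\cdot)$.
- On stopping, return any function of what has been observed.

Its *cost* $\mathcal C$ is the number of points drawn. Everything else is free. The algorithm may inspect coordinates, know $\Phi$, and restart from rejected proposals.

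The practical algorithm of [10, Sect. 3.2] is an example. At iteration $m$ it removes the lowest of $N$ particles, whose score is $L_m$. It copies a random survivor and proposes $T$ successive moves, accepting those whose score exceeds $L_m$. For $N=1$, we agree that the particle itself is copied.

### 2.2 Comparison with the Idealized Algorithm

**Theorem 1** *For every algorithm, every Borel set $B$ with $\mu(B)=p>0$ and every $n\ge1$,*

$$
\mathbb P(X_i\in B\text{ for some }i\le n)\le p\sum_{k=0}^{n-1}\frac{\log^k(1/p)}{k!}. \tag{3}
$$

The right-hand side is a Poisson distribution function. The time needed to reach $B$ is therefore stochastically at least $1+\mathrm{Poisson}(\log(1/p))$. Taking $B=\{\Lambda(\Phi)>y\}$, which has measure $e^{-y}$, gives the next statement.

**Corollary 1** *For every algorithm making $n$ draws, $\Lambda(\max_{i\le n}\Phi(X_i))$ is stochastically smaller than a sum of $n$ independent Exponential$(1)$ variables.*

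This sum is the law in [10, Theorem 1] for $N=1$. The bound cannot be improved, even in dimension one.

**Theorem 2** *There are scores $\Phi_k$ on $\mathbb R$, with continuous integrated hazards $\Lambda_k$, and tuning rules $\sigma_k(\cdot)$ with the following property. Run the practical algorithm of [10] with $T=1$ and with step $\sigma_k(L)$ at level $L$. For all $N,m\ge1$, the vector $(\Lambda_k(L_1),\dots,\Lambda_k(L_m))$ converges in law, as $k\to\infty$, to the first $m$ arrival times of a Poisson process of rate $N$.*

For $N=1$ we have $L_m=\max_{i\le m}\Phi_k(X_i)$, so Corollary 1 is sharp for every number of draws.

*Remark* Reversibility alone does not imply (3). On the circle, the kernels $x\mapsto x\pm s$ are all reversible for the uniform law. By choosing $s$, one reaches any known target at the second draw with probability at least $1/2$. Our proof uses the fact that the kernels (1) form a reversible *semigroup*.

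### 2.3 Lower Bounds for a Given Smallest Step

Fix $\sigma_0\in[0,\infty)$ and consider algorithms whose steps all satisfy $\sigma\ge\sigma_0$. Unrestricted tuning corresponds to $\sigma_0=0$, for which (2) gives $a=1/2$ and $\ell=\log(1/p)$. For $\sigma_0>0$, the number $a$ is the probability that a move of size $\sigma_0$, started on the boundary of a half-space of measure $p$, lands inside it.

#### 2.3.1 Reaching a Rare Event

**Theorem 3** *Let $0<\mu(B)=p\le10^{-4}$. For every algorithm with steps at least $\sigma_0$,*

$$
\mathbb P(X_i\in B\text{ for some }i\le n)\le C\,\frac{na}{\ell}.
$$

#### 2.3.2 Estimating a Tail Probability or a Large Quantile

A lower bound for one fixed score must exclude the algorithm that simply prints the answer. We do so by asking that the algorithm also work when its sampler is slightly changed.

An *admissible sampler* consists of a law $\mu'$ and a measurable family of $\mu'$-reversible kernels $K'_\sigma$, $\sigma\ge\sigma_0$, such that $K'_\infty(x,\cdot)=\mu'$ and the densities

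$$
\frac{d\mu'}{d\mu}\quad\text{and}\quad\frac{dK'_\sigma(x,\cdot)}{dK_\sigma(x,\cdot)} \tag{4}
$$

lie in $[1/2,2]$. Any algorithm can be run with such a sampler in place of the Gaussian one. Write $S'(y)=\mu'(\Phi>y)$. The algorithm is *$\varepsilon$-accurate* for this sampler if, with probability at least $3/4$, it returns

- $\hat p$ with $|\hat p/S'(q)-1|\le\varepsilon$, in the probability problem, where $S(q)=p$;
- $\hat q$ with $|S'(\hat q)/p-1|\le\varepsilon$, in the quantile problem.

**Theorem 4** *Let $0<p\le10^{-4}$ and $0<\varepsilon\le1/16$. For every $d$, $\Phi$ and $\sigma_0$, there is an admissible sampler, with densities (4) in $[1-8\varepsilon,1+8\varepsilon]$, for which the following holds in both problems. If an algorithm with steps at least $\sigma_0$ is $\varepsilon$-accurate for this sampler and for the Gaussian one, then under the Gaussian sampler*

$$
\mathbb E[\mathcal C]\ge c\,\frac{\ell^2}{a\,\varepsilon^2}.
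$$

*Remarks*

1. The bound is non-asymptotic. It allows biased estimators and random running times.
2. The requirement is natural for splitting methods, whose design uses the reversibility of the kernel and never its formula. Theorem 4 does not cover estimators whose validity rests on the exact Gaussian density, such as importance sampling. Theorems 1 and 3 involve no such requirement.

## 3 Constructions Attaining the Bounds

### 3.1 Scores for Which One Move Suffices

The scores of Theorem 2 read $x$ at finer and finer scales. Fix an integer $k\ge2$ and a large number $\omega$. For $1\le i\le k^2$, let

$$
\Theta_i(x)=\omega^{2i}x \bmod 1,\qquad D_i(x)=-\log\Theta_i(x).
$$

Let $I$ be the first index $i<k^2$ with $D_i<1/k$, or $I=k^2$ if there is none. Define

$$
\Phi=\frac{I-1}{k}+D_I,\qquad
\sigma(L)=\omega^{-2j-1},\quad j=\min(\lfloor kL\rfloor,k^2-1). \tag{5}
$$

On the countable set where some $\Theta_i$ vanishes, put $\Phi=0$. A move of size $\omega^{-2j-1}$ almost preserves $\Theta_1,\dots,\Theta_j$, which determine whether $\Phi\ge j/k$. It refreshes the remaining $\Theta_i$, and so acts as a conditional sampler.

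### 3.2 Algorithms for the Linear Score

**Theorem 5** *Let $d=1$, $\Phi(x)=x$, $0<p\le10^{-4}$ and $0<\varepsilon\le1/16$. Each of the following is achieved with fresh draws and one fixed step $\sigma_*\ge\sigma_0$.*

1. *Under the Gaussian sampler, the set $(z_p,\infty)$ is reached at expected cost at most $C\ell/a$.*
2. *Both estimation problems are solved at cost at most $C\ell^2/(a\varepsilon^2)$, by an algorithm that is $\varepsilon$-accurate for all admissible samplers simultaneously.*

The first algorithm draws until it finds a positive point, and then always moves from the best point so far. The second is umbrella, or multicanonical, sampling [3, 16]. Its weight function $s\ge1$ and its step $\sigma_*$ depend only on $p$ and $\sigma_0$, and are given in the Appendix.

**Initialization.** Draw a fresh point $\zeta_0$.

**Iterations.** For $t=1,\dots,n-1$, propose with equal probabilities a fresh point or a move of size $\sigma_*$ from $\zeta_{t-1}$. Accept the proposal $y$ as $\zeta_t$ with probability $\min(1,s(y)/s(\zeta_{t-1}))$. Otherwise set $\zeta_t=\zeta_{t-1}$.

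**Output.** Return $\hat p=\hat S(q)$ and $\hat q=\inf\{y:\hat S(y)\le p\}$, where

$$
\hat S(y)=\frac{\sum_{t<n}\mathbf 1_{\{\zeta_t>y\}}/s(\zeta_t)}{\sum_{t<n}1/s(\zeta_t)}.
$$

## 4 Complexity and Asymptotic Efficiency

By Theorems 4 and 5, the least cost of estimation, over all scores and dimensions, is of order $\ell^2/(a\varepsilon^2)$. As $p\to0$, there are three regimes.

- If $\sigma_0^2\log(1/p)$ stays bounded, then $\ell^2/a$ is of order $\log^2(1/p)$, as for the idealized algorithm.
- If $\sigma_0^2\log(1/p)\to\infty$, then $\ell^2/a$ is of larger order. Indeed, eventually $\ell^2/a\ge\gamma^{-2}e^{\gamma z_p^2/2}$, and $z_p^2\sim2\log(1/p)$.
- In particular, if $\sigma_0>0$ is fixed, then $\ell^2/a=p^{-\gamma+o(1)}$.

Theorem 4 also bounds the product of variance and cost.

**Corollary 2** *Let $p\le10^{-4}$. Suppose that an algorithm with steps at least $\sigma_0$ estimates $S'(q)$ without bias for every admissible sampler, with relative variance at most $V>0$. Then $V\,\mathbb E[\mathcal C]\ge c\,\ell^2/a$ under the Gaussian sampler. For fixed $\sigma_0$, it follows that*

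$$
\limsup_{p\to0}\frac{\log(p^2V\,\mathbb E[\mathcal C])}{2\log p}\le1-\frac\gamma2 .
$$

The corresponding limit for the idealized algorithm is $1-1/(2N)$ [10, Sect. 4]. That value is out of reach for these estimators once $N>1/\gamma$.

For the practical algorithm of [10], the failure can be seen without perturbing the sampler.

**Corollary 3** *Fix $\sigma_0>0$, $\beta<\gamma$ and a confidence level. Run the practical algorithm of [10] with the Gaussian sampler, steps at least $\sigma_0$, $N\ge2$ and $NT\le p^{-\beta}$. As $p\to0$, uniformly in $d$ and $\Phi$, the probability that $\hat p\le p^2$ tends to one. Moreover, the coverage of the quantile interval of [10, Proposition 5] tends to zero.*

## 5 Application

The watermarking experiment of [10] uses $\Phi(x)=|x^Tu|/\|x\|$ with $d=20$, $\sigma=0.3$ and $p=4.704\times10^{-11}$. For these values,

$$
\gamma\approx0.0215,\qquad \gamma\log(1/p)\approx0.51,\qquad a\approx0.17 .
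$$

The experiment thus lies in the first regime of Sect. 4, and our bounds are consistent with its success.

That success cannot extend to arbitrarily small false alarm probabilities. With $\sigma=0.3$, the cost grows at least like $p^{-0.0215}$, whatever the detector and however fast the dimension grows. There is also a positive side to the remark on dimensionality in [10]. By Theorem 5, the linear score needs no change of step during a run. But to keep the idealized order of cost, the step must be chosen as $O(1/\sqrt{\log(1/p)})$.

## 6 Conclusion and Perspectives

The Poisson law of the idealized algorithm is the exact limit on how fast Gaussian moves can enter a tail. For algorithms that tolerate reversible perturbations, its estimation cost is also optimal in order. Formula (2) gives the price of keeping the step away from zero.

Two limitations remain. The constants in Theorems 3–5 are not optimized, and we do not know whether the idealized algorithm also gives the best *constant* in the product of variance and cost. In addition, the scores of Theorem 2 are highly oscillatory. It would be useful to know the exact counterpart of (3) for scores with convex level sets.

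## Appendix: Proofs

Write $P_t=K_\sigma$ when $e^{-t}=(1+\sigma^2)^{-1/2}$, and let $P_0$ be the identity. This is the Ornstein–Uhlenbeck semigroup. Each $P_t=P_{t/2}^2$ is self-adjoint and positive semidefinite on $L^2(\mu)$. Let $(\xi_t)$ be the associated stationary process.

For bounded measurable $f\ge0$, put

$$
Mf=\sup_{0\le t\le\infty}P_tf .
$$

The map $t\mapsto P_tf(x)$ is continuous on $(0,\infty]$, so the supremum can be taken over rational $t$. Let $f^*$ be the nonincreasing rearrangement of $f$ on $(0,1)$. Since $\mu$ has no atoms,

$$
G_f(u):=\int_0^uf^*=\sup_{\mu(B)=u}\int_Bf\,d\mu .
$$

The first lemma is classical. It combines Rota's martingale representation [14] with the maximal inequality in the form of Blackwell and Dubins [4].

**Lemma 1** *For $0<w\le1$, $\;G_{Mf}(w)\le\int_0^wG_f(u)\,du/u$.*

*Proof* Fix $0=t_0<\dots<t_k$. By reversibility and the Markov property,

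$$
Y_i:=P_{t_i}f(\xi_{t_i})=\mathbb E[f(\xi_0)\mid\xi_{t_i},\dots,\xi_{t_k}],
$$

so $(Y_i)$ is a reverse martingale. Let $Y=\max_iY_i$. Doob's inequality gives

$$
y\,\mathbb P(Y\ge y)\le\mathbb E[f(\xi_0);Y\ge y]\le G_f(\mathbb P(Y\ge y)).
$$

As $G_f(u)/u$ is nonincreasing, it follows that $Y^*(u)\le G_f(u)/u$.

Moreover, $P_{2t_i}f(\xi_0)=\mathbb E[Y_i\mid\xi_0]\le\mathbb E[Y\mid\xi_0]$. Hence, when $\mu(B)=w$,

$$
\int_B\max_iP_{2t_i}f\,d\mu\le\mathbb E[Y;\xi_0\in B]\le\int_0^w\frac{G_f(u)}u\,du .
$$

Let the set of times increase to the nonnegative rationals. □

**Proof of Theorem 1** If the algorithm stops early, continue it with fresh draws. The right-hand side of (3), which we denote by $\Pi_n(p)$, is the distribution function of a product of $n$ independent uniform variables. Its density $\Pi_n'(u)=\log^{n-1}(1/u)/(n-1)!$ is nonincreasing.

We prove (3) by induction on $n$, for all Borel sets at once, with $\Pi_n(0)=0$. The case $n=1$ is immediate.

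Let $f=M\mathbf 1_B$, so that $0\le f\le1$ and $f=1$ on $B$. Given the first $n$ draws and the choice of the next move, the probability that one of $X_1,\dots,X_{n+1}$ lies in $B$ is at most $\max_{i\le n}f(X_i)$. The induction hypothesis, applied to the level sets of $f$, gives

$$
\mathbb E\Big[\max_{i\le n}f(X_i)\Big]\le\int_0^1\Pi_n(\mu(f>y))\,dy=\int_0^1f^*(u)\,\Pi_n'(u)\,du .
$$

By Lemma 1, $\int_0^wf^*\le\int_0^w\min(1,p/u)\,du$ for every $w$. The function $\Pi_n'$ is a nonnegative mixture of indicators of intervals $(0,w)$. The last integral is therefore at most

$$
\int_0^1\min(1,p/u)\,\Pi_n'(u)\,du=\Pi_{n+1}(p).\qquad\square
$$

**Proof of Theorem 2** Each fiber of the score (5) is countable, so its distribution is continuous. We first fix $k$ and let $\omega\to\infty$.

*Fixed schedules.* Consider finitely many draws whose parents and indices $j$ are prescribed. View $\Theta=(\Theta_i)$ as a point of the torus. For a move $x\to x'$ of size $\sigma=\omega^{-2j-1}$, we have $\omega^{2i}(x'-x)\to0$ in probability for $i\le j$. For any nonzero integer vector $(n_i)_{i>j}$,

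$$
\Big|\mathbb E\Big[e^{2\pi\sqrt{-1}\sum_{i>j}n_i\Theta_i(x')}\,\Big|\,\text{past}\Big]\Big|
=\exp\Big(-\frac{2\pi^2\sigma^2}{1+\sigma^2}\Big(\sum_{i>j}n_i\omega^{2i}\Big)^2\Big)\longrightarrow0 .
$$

The same computation applies to all coordinates of a fresh draw.

By induction and Weyl's criterion, the vectors $\Theta$ of all the draws converge jointly in law. In the limit, a fresh draw is uniform, and a move keeps the first $j$ coordinates and redraws the others independently. The score is an almost everywhere continuous function of $\Theta$, so the scores converge jointly too.

*The limiting scheme.* By lack of memory, the score of a uniform $\Theta$ is Exponential$(1)$. In particular, $\Lambda(y)\to y$ locally uniformly on $[0,\infty)$.

If the parent has score at least $j/k$, the proposal has score $j/k+E$, with $E$ an independent Exponential$(1)$ variable. At a level $L<k$, it is therefore rejected with probability at most $1/k$. Given acceptance, its score is distributed as $L+E$.

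Let $\Gamma_1,\Gamma_2,\dots$ be the levels of the idealized algorithm for an exponential score. They are Poisson arrival times of rate $N$ [10, Theorem 1]. The limiting scheme can be coupled so as to reject nothing and produce $\Gamma_1,\dots,\Gamma_m$, outside an event of probability at most

$$
\eta_k=m/k+\mathbb P(\Gamma_m\ge k).
$$

*Adaptive choices.* Let $O\subset\mathbb R^m$ be open, and condition on the random ranks used to select the parents. Fix one of the finitely many possible schedules. Consider the event that the algorithm follows this schedule with no rejection, no tie and no level in $k^{-1}\mathbb Z$, and that $(L_1,\dots,L_m)\in O$. This event says that the scores of the schedule lie in an open set. Summing over schedules, the portmanteau theorem gives

$$
\liminf_{\omega\to\infty}\mathbb P((L_1,\dots,L_m)\in O)\ge\mathbb P((\Gamma_1,\dots,\Gamma_m)\in O)-\eta_k .
$$

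Enumerate the triples $(N,m,O)$ in which $O$ is a finite union of open rational boxes. Choose $\omega_k$ so large that the inequality holds up to $1/k$ for the first $k$ triples, and that $|\Lambda(y)-y|\le1/k$ on $[0,k]$. Since $\eta_k\to0$ for fixed $N$ and $m$, a second use of the portmanteau theorem concludes the proof. □

For the next two lemmas, let $t_0$ correspond to $\sigma_0$ and put

$$
M_0f=M(P_{t_0}f)=\sup_{t\ge t_0}P_tf,\qquad a(u)=\Psi(\sqrt\gamma\,z_u).
$$

The function $a(\cdot)$ is nondecreasing, and $a(p)=a$.

**Lemma 2** *Let $0<v,w\le\bar v<1$ and $\mu(V)\le v$. Then*

$$
\mu\Big(M_0\mathbf 1_V>4a(\bar v)\sqrt{v/w}\Big)\le w .
$$

*Proof* Borell's theorem [5] states that, if $\mu(B)=u$, then

$$
\langle\mathbf 1_B,P_{t_0}\mathbf 1_B\rangle\le\mathbb P(Z>z_u,Z'>z_u),
$$

where $(Z,Z')$ is a standard normal pair with correlation $e^{-t_0}$. For $t_0>0$, the derivative of the right-hand side in $u$ is $2\,\mathbb P(Z'>z_u\mid Z=z_u)=2a(u)$. Hence $\langle\mathbf 1_B,P_{t_0}\mathbf 1_B\rangle\le2u\,a(u)$. This also holds for $t_0=0$, where $a(u)=1/2$.

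Since $P_{t_0}$ is positive semidefinite, the Cauchy–Schwarz inequality gives

$$
G_{P_{t_0}\mathbf 1_V}(u)\le2a(\bar v)\sqrt{uv},\qquad u\le\bar v .
$$

By Lemma 1, $G_{M_0\mathbf 1_V}(w)\le4a(\bar v)\sqrt{vw}$. If the claim failed, a subset of measure $w$ of the set in the statement would contradict this bound. □

The next lemma builds a function that is large on a given rare set and that no allowed move can increase quickly. It is inspired by the theorem of Coifman and Rochberg [8] that logarithms of maximal functions have bounded mean oscillation.

**Lemma 3** *Let $p\le10^{-4}$, $\mu(A)\le2p$ and $J=\lceil\ell/5\rceil$. There is a measurable $h:\mathbb R^d\to[0,J]$ with $h=J$ on $A$ and $\mu(h)\le1/3$, such that, for all $x$, all $t\in[t_0,\infty]$ and $r\in\{1,2\}$,*

$$
\int(h(y)-h(x))_+^r\,P_t(x,dy)\le Ca,\qquad\mu(h^r)\le Ca. \tag{6}
$$

*Proof* Put $v_j=2\cdot8^jp$, $\bar v=v_J$ and $\bar a=a(\bar v)$. Since $8^J\le8e^{\ell/2}$, we have

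$$
\bar v\le16\sqrt p\le0.16,\qquad\gamma\log(\bar v/p)\le4 .
$$

The normal hazard rate at $x\ge0$ lies between $x$ and $x+1$. Thus $\Delta:=(z_p^2-z_{\bar v}^2)/2\le\log(\bar v/p)$, and

$$
\log(\bar a/a)\le\gamma\Delta+\sqrt\gamma\,(z_p-z_{\bar v})\le\gamma\Delta+\sqrt{2\gamma\Delta}\le7 .
$$

It therefore suffices to prove (6) with $\bar a$ in place of $a$.

We construct sets $A=V_0\subset V_1\subset\dots\subset V_J$ with $\mu(V_k)\le v_k$ and

$$
M_0\mathbf 1_{V_j}\le8\bar a\,2^{j-k}\quad\text{outside }V_k,\qquad1\le j\le k. \tag{7}
$$

Suppose that $V_0,\dots,V_{k-1}$ are built. Define

$$
U_0=V_{k-1}\cup\bigcup_{1\le j<k}\{M_0\mathbf 1_{V_j}>8\bar a\,2^{j-k}\},\qquad
U_{i+1}=U_0\cup\{M_0\mathbf 1_{U_i}>8\bar a\}.
$$

Lemma 2 with $v=v_j$ and $w=2^{j-k}v_k/4$ gives $\mu(U_0)\le v_k/8+v_k/4$. With $v=v_k$ and $w=v_k/4$, it shows by induction that $\mu(U_i)\le5v_k/8$ for all $i$. The sets $U_i$ increase, and we let $V_k$ be their union. By monotone convergence, $M_0\mathbf 1_{V_k}=\sup_iM_0\mathbf 1_{U_i}$, so (7) holds.

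Now let $h=\sum_{j=1}^J\mathbf 1_{V_j}$. Then $h=J$ on $A$, and $\mu(h)\le8\bar v/7<1/3$. If $h(x)=J-k$ with $k\ge1$, then $x\notin V_k$. For $1\le i\le k$, inequality (7) gives

$$
P_t(x,\{h\ge h(x)+i\})=P_t(x,V_{k-i+1})\le8\bar a\,2^{1-i}.
$$

Summing over $i$ bounds the integral in (6) by $16\bar a$ for $r=1$, and by $48\bar a$ for $r=2$. For the bound on $\mu(h^r)$, take $t=\infty$ and $x\notin V_J$. □

**Proof of Theorem 3** Apply Lemma 3 with $A=B$. By (6), each draw increases the expectation of $\max_ih(X_i)$ by at most $Ca$. This maximum equals $J\ge\ell/5$ once $B$ is reached. Markov's inequality gives the result. □

**Proof of Theorem 4** Apply Lemma 3 to $A=\{x:S(\Phi(x))\le2p\}$. We tilt $\mu$ in the direction $h$. To preserve reversibility, we perturb the law of each pair $(\xi_0,\xi_t)$ by a symmetric function, as in the efficiency theory of reversible chains [9]. These perturbations must have the same marginal for every $t$.

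*The symmetric functions.* For finite $t>0$ with $t\ge t_0$, define

$$
e_t(x)=\int(h(y)-h(x))_+P_t(x,dy),\qquad
b_t(x,y)=\mathbb E[P_{t/2}e_t(\xi_{t/2})\mid\xi_0=x,\xi_t=y],
$$

$$
g_t(x,y)=\max(h(x),h(y))-e_t(x)-e_t(y)+b_t(x,y).
$$

The conditional expectation is taken under the Gaussian bridge. Thus $g_t$ is defined everywhere, symmetric, and jointly measurable in $(t,x,y)$. Since $\int b_t(x,y)P_t(x,dy)=P_te_t(x)$, we have

$$
\int g_t(x,y)\,P_t(x,dy)=h(x). \tag{8}
$$

Next, write

$$
g_t(x,y)-h(x)=\big[(h(y)-h(x))_+-e_t(x)\big]+\big[b_t(x,y)-e_t(y)\big].
$$

The second bracket is at most $\sup e_t$ in absolute value. By (6) and Jensen's inequality, $\sup e_t\le\min(J,\sqrt{Ca})$. Therefore

$$
|g_t(x,y)-h(x)|\le2J,\qquad\int(g_t(x,y)-h(x))^2P_t(x,dy)\le Ca. \tag{9}
$$

*The sampler.* With $\theta=4\varepsilon/J$, put

$$
\mu'(dx)=\frac{1+\theta h(x)}{1+\theta\mu(h)}\,\mu(dx),\qquad
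P'_t(x,dy)=\frac{1+\theta g_t(x,y)}{1+\theta h(x)}\,P_t(x,dy),
$$

and $P'_\infty(x,\cdot)=\mu'$. By (8) and (9), these are Markov kernels, and all the densities (4) lie in $[1-8\varepsilon,1+8\varepsilon]$. The kernels are $\mu'$-reversible because $g_t$ is symmetric.

On $A$,

$$
\frac{d\mu'}{d\mu}\ge\frac{1+4\varepsilon}{1+4\varepsilon/3}>\frac{1+\varepsilon}{1-\varepsilon}.
$$

Whenever $S(y)\le2p$, the set $\{\Phi>y\}$ is contained in $A$. Hence, in either problem, no output is correct for both samplers.

*The information.* We have $-\log(1+u)\le-u+u^2$ for $u\ge-1/2$. By (6), (8) and (9), the Kullback–Leibler divergence of any Gaussian draw from its perturbed version is therefore at most $Ca\theta^2$. By the chain rule, the divergence between the two runs, truncated after $n$ draws, is at most $Ca\theta^2\,\mathbb E[\mathcal C]$.

Consider the event that the algorithm has stopped by then with an output that is correct for the Gaussian sampler. Under the perturbed sampler its probability is at most $1/4$. Under the Gaussian sampler its probability has a limit of at least $3/4$ as $n\to\infty$. The data processing inequality gives

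$$
Ca\theta^2\,\mathbb E[\mathcal C]\ge\tfrac12\log3 .
$$

Since $\theta\le20\varepsilon/\ell$, the theorem follows. □

**Proof of Theorem 5** Take $z=z_p$ for the first assertion and $z=z_{4p}$ for the second. In both cases, $3\le z\le z_p\le\sqrt{2\log(1/p)}$. Put

$$
\gamma_*=\max(\gamma,z^{-2}),\qquad
\rho=\frac{1-\gamma_*}{1+\gamma_*},\qquad
\sigma_*=\sqrt{\rho^{-2}-1}.
$$

Then $\sigma_*\ge\sigma_0$, $\;1/\gamma_*\le2\ell$ and $\gamma_*\le1-\rho^2\le4\gamma_*$. Moreover,

$$
ca\le\Psi(\sqrt{\gamma_*}\,z)\le\frac{e^{-\gamma_*z^2/2}}{z\sqrt{\gamma_*}}. \tag{10}
$$

*A minorization.* Let $k=\lceil z^2\rceil$ and $\delta=z/k$, so that $1/(2z)\le\delta\le1/z$. For $i\ge0$, put $x_i=i\delta$, $B_i=(x_i,x_{i+1}]$ and $\mu_i=\mu(\cdot\mid B_i)$.

If $x\in B_i$ and $y\in B_{i+1}$, then $0\le y-\rho x\le(1-\rho)x_i+2\delta$. Hence

$$
\frac{(y-\rho x)^2}{2(1-\rho^2)}\le\frac{\gamma_*x_i^2}2+\frac{2x_i}z+2 .
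$$

The Lebesgue density of $\mu_{i+1}$ is at most $\delta^{-1}e^{x_i/z+1}$. Together with (10), this gives

$$
K_{\sigma_*}(x,\cdot)\ge\kappa_i\,\mu_{i+1}\quad(x\in B_i),\qquad
\kappa_i:=ca\exp\Big(\frac{\gamma_*(z^2-x_i^2)}2-\frac{3x_i}z\Big). \tag{11}
$$

In particular, $\kappa_i\le1$. For $i<k$ we have $z^2-x_i^2\ge(k-i)/2$, and so

$$
\kappa_i\ge ca\,e^{\gamma_*(k-i)/4}. \tag{12}
$$

The expected cost of the first algorithm is thus at most $2+\sum_{i<k}1/\kappa_i\le C\ell/a$. This proves the first assertion.

*The weight function.* Let $\mu_+=\mu(\cdot\mid(z,\infty))$, and put

$$
m_i=\mu_+((x_{i+1},\infty)),\qquad r_i=m_i/\sqrt{\kappa_i},\qquad R=\sum_{i\ge0}r_i .
$$

For $i\ge k$ we have $m_i\le e^{-(x_i^2-z^2)/2}$. As $\gamma_*\le1$ and $z\ge3$,

$$
r_i\le\frac C{\sqrt a}\exp\Big(-\frac{x_i^2-z^2}4+\frac{3(x_i-z)}{2z}\Big)\le\frac C{\sqrt a}\,e^{-(i-k)/6}.
$$

For $i<k$ we have $m_i=1$, and (12) applies. Hence $k\le R\le C\ell/\sqrt a$. Define

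$$
s=1+\sum_{i\ge0}\frac{r_i}{R\,\mu(B_i)}\,\mathbf 1_{B_i\cup B_{i+1}} .
$$

Since $\mu(B_{i+1})\le\mu(B_i)$, we have $\mu(s)\le3$.

*The Dirichlet form.* Fix an admissible sampler. The chain $(\zeta_t)$ is reversible for $\nu=s\mu'/Z$, where $Z=\mu'(s)\in[1,6]$. Denote its kernel by $Q$. For $u\in L^2(\nu)$, its Dirichlet form is

$$
\mathcal E(u)=\frac1{4Z}\iint\min(s(x),s(y))\,(u(x)-u(y))^2\,\mu'(dx)\,\big(K'_{\sigma_*}(x,dy)+\mu'(dy)\big).
$$

Let $Y_i\sim\mu_i$ be independent, and put $d_i^2=\mathbb E[(u(Y_i)-u(Y_{i+1}))^2]$ and $u_0=\mu_0(u)$. Admissibility and (11) give

$$
\mathcal E(u)\ge c\operatorname{Var}_\mu(u)+\frac cR\sum_ir_i\kappa_id_i^2 .
$$

For $j\ge1$ we have $\mathbb E|u(Y_j)-u_0|\le\sum_{i<j}d_i$. By the Cauchy–Schwarz inequality,

$$
\mu_+(|u-u_0|)\le\sum_im_id_i=\sum_ir_i\sqrt{\kappa_i}\,d_i\le CR\sqrt{\mathcal E(u)}. \tag{13}
$$

Since $\mu(B_0)\ge c/z$ and $R\ge z^2$, we also have

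$$
\mu(|u-u_0|)\le\big(1+\mu(B_0)^{-1/2}\big)\sqrt{\operatorname{Var}_\mu(u)}\le CR\sqrt{\mathcal E(u)}. \tag{14}
$$

*The error at one threshold.* Fix $y$ with $S'(y)\in[p/2,2p]$. Then $\Psi(y)\le4p$, so $y\ge z$ and $\mu'(\cdot\mid(y,\infty))\le16\mu_+$. With $f=(\mathbf 1_{(y,\infty)}/S'(y)-1)/s$,

$$
\frac{\hat S(y)}{S'(y)}-1=\frac{n^{-1}\sum_{t<n}f(\zeta_t)}{n^{-1}\sum_{t<n}1/s(\zeta_t)}. \tag{15}
$$

By (13) and (14), for every $u\in L^2(\nu)$,

$$
|\nu(fu)|=Z^{-1}\big|\mu'(u\mid(y,\infty))-\mu'(u)\big|\le CR\sqrt{\mathcal E(u)}.
$$

We now use the resolvent argument of Kipnis and Varadhan [12]. Let $\varsigma$ be the spectral measure of $f$ for $Q$. For $u=(1+\eta-Q)^{-1}f$ with $\eta>0$, we have $\mathcal E(u)\le\nu(fu)$, and hence $\nu(fu)\le CR^2$. Letting $\eta\to0$ gives $\int(1-\lambda)^{-1}\varsigma(d\lambda)\le CR^2$.

For $-1\le\lambda<1$, one has $\sum_{i,j<n}\lambda^{|i-j|}\le2n/(1-\lambda)$. The numerator of (15) therefore has second moment at most $CR^2/n$ when the chain starts from $\nu$. The same holds when it starts from $\mu'$, since $d\mu'/d\nu=Z/s\le6$.

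For the denominator, let $H$ be the event that $j^{-1}\sum_{t<j}1/s(\zeta_t)<1/96$ for some $j\ge1$. Hopf's maximal ergodic theorem, applied to $1/96-1/s$, gives $\mathbb E_\nu[1/s(\zeta_0);H]\le1/96$. Thus

$$
\mathbb P_{\mu'}(H)=Z\,\mathbb E_\nu[1/s(\zeta_0);H]\le1/16 .
$$

Take $n=\lceil CR^2/\varepsilon^2\rceil$ with $C$ large enough. By Markov's inequality,

$$
\mathbb P\big(|\hat S(y)/S'(y)-1|>\varepsilon/2\big)\le1/8 .
$$

*Conclusion.* The choice $y=q$ settles the probability problem. For the quantile, use the two thresholds $y_\pm$ defined by $S'(y_\pm)=(1\pm\varepsilon)p$. With probability at least $3/4$ we have $\hat S(y_+)>p>\hat S(y_-)$, and then $y_+\le\hat q\le y_-$. □

**Proof of Corollary 2** We may assume that $V$ and $\mathbb E[\mathcal C]$ are finite. By Chebyshev's inequality, the mean of $\lceil4V/\varepsilon^2\rceil$ independent runs is $\varepsilon$-accurate for every admissible sampler. Theorem 4 gives $(4V+\varepsilon^2)\,\mathbb E[\mathcal C]\ge c\,\ell^2/a$. Let $\varepsilon\to0$. For the second claim, use $\ell^2/a=p^{-\gamma+o(1)}$. □

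**Proof of Corollary 3** Let $m=\lceil2N\log(1/p)\rceil$. The first $m$ iterations use at most $N+Tm\le p^{-\beta+o(1)}$ draws, while $a/\ell=p^{\gamma+o(1)}$. By Theorem 3, with probability tending to one, none of these draws lies in $\{\Phi\ge q\}$. On that event $L_m<q$, and

$$
\hat p\le(1-1/N)^m\le p^2,
$$

with the convention $\hat p=0$ if the run never ends.

The upper end of the interval in [10, Proposition 5] is $L_{m^+}$, where $m^+=N\log(1/p)+O(\sqrt{N\log(1/p)})$. For small $p$ we have $m^+\le m$, so on the same event the interval lies strictly below $q$. □
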